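# Heating at a Corner: Regular Multipliers and Generic Stability of Optimal Controls for the Planar Stationary Boussinesq Equations

Claude

*Autonomous unpublished manuscript*

The planar stationary Boussinesq equations are considered with an unconstrained boundary heat flux as the only control. The wall is assumed to have a corner with straight no-slip sides, where gravity does not vanish. The control acts on arbitrarily short pieces of both sides adjoining the vertex. One side suffices if the angle is below Moffatt's angle (about $146^\circ$) and the other side carries a Dirichlet or constant-coefficient Robin condition. A unique continuation theorem from thermal data alone is proved for the adjoint system. It implies that Lagrange multipliers are regular at all Reynolds and Rayleigh numbers, and that a generic flux produces finitely many steady states. For velocity and vorticity tracking with any positive regularization, the optimal control is unique and locally Lipschitz stable for all targets outside a closed Gaussian null set. This last result requires either analytic sources and gravity or observation in the whole domain.

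## 1. Introduction

Heating the wall is one of the simplest ways to act on a convective flow, and the corresponding stationary control problems have been studied for a long time (see, e.g., [1–4]). Optimal solutions exist for data of any size. Their finer properties are much less well understood. For thermal controls and velocity or vorticity tracking, Alekseev and Tereshko [4] obtain regularity of the Lagrange multiplier under a condition that makes the steady state unique. They prove uniqueness and stability of optimal controls when their Reynolds and Rayleigh numbers satisfy $\mathcal Re+\mathcal Ra<1/2$ and the regularization parameter exceeds a threshold. These conditions exclude every regime with several steady states.

The obstacle to removing them is a unique continuation problem. An irregular multiplier is a solution of the adjoint system whose temperature has zero Cauchy data on the heated wall. Nothing is known there about the adjoint stress, so the usual theorems, such as [5], do not apply. The same difficulty occurs for evolution problems. In [6] a velocity control is added to the wall heating. In [7] wall heating alone is treated for the linearization at rest in a channel, under restrictions on the diffusion coefficient.

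The purpose of this paper is to show that one corner of the wall removes this obstacle. We work in the plane, with unconstrained controls, under conditions (i), (ii) of Section 2 and with the wall at rest near the vertex. With no smallness assumption we prove the following.

- The derivative of the state equation with respect to state and flux is surjective at **every** steady state. Hence all Lagrange multipliers are regular (Theorem 5.2).
- On a simply connected interior subdomain, every local solution of the linearized equations is a limit of linear responses to the flux (Theorem 5.3).
- A generic flux produces finitely many steady states, all nondegenerate (Theorem 5.5).
- If the sources and gravity are analytic, or the whole domain is observed, then for any positive regularization and almost every target the optimal control is unique and depends analytically on the target and the boundary velocity (Theorem 6.1).

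The first two assertions can fail in a disc (Remark 5.6).

The closest precedent for using a corner is the work of Osses and Puel [8]. They treat a constant-coefficient Stokes eigenvalue problem with an additional mechanical boundary condition, using a theorem of [9] on zeros of infinite order. Corners play a similar role in scattering [10]. Here the additional condition is thermal, and the coefficients come from an arbitrary weak solution. We use Kondrat'ev's method [11], the nonreal exponents of Moffatt's eddies [12], and the classical weighted identity for $\bar\partial$. The genericity arguments follow the pattern of [13, 14], where the body force or boundary velocity is varied. For generic uniqueness in other flow control problems see [15].

Sections 2 and 3 formulate the boundary and control problems. Section 4 proves the unique continuation theorem. Section 5 applies it to multipliers and steady states, and Section 6 to the tracking problems.

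## 2. Statement of Boundary Problem

We consider the problem

$$-\nu\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u+\nabla p=\mathbf f-\mathbf bT,\quad \operatorname{div}\mathbf u=0,\quad -\lambda\Delta T+\mathbf u\cdot\nabla T=f\quad\text{in }\Omega,\tag{2.1}$$

$$\mathbf u=\mathbf g\ \text{ on }\Gamma,\qquad T=\psi\ \text{ on }\Gamma_D,\qquad \lambda(\partial_nT+\alpha T)=\chi_0+\chi\ \text{ on }\Gamma_N.\tag{2.2}$$

Here $\mathbf u,p,T$ are the velocity, pressure and temperature, $\nu,\lambda>0$ are constants, and $\mathbf b$ is gravity times the expansion coefficient. The control $\chi\in L^2(\Gamma_c)$ is extended by zero outside $\Gamma_c\subset\Gamma_N$.

Let $\beta_*\approx146.3^\circ$ be the root in $(0,\pi)$ of $\sin\beta_*/\beta_*=\max_{x\ge\pi}|\sin x|/x$. We impose two conditions.

**(i)** $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain. Up to finitely many points, its boundary $\Gamma$ is the disjoint union of relatively open sets $\Gamma_D\ne\emptyset$ and $\Gamma_N$, and $\Gamma_c$ is relatively open. Further, $\mathbf f,f\in L^2(\Omega)$, $\chi_0\in L^2(\Gamma_N)$, $0\le\alpha\in L^\infty(\Gamma_N)$, and $\mathbf b,\psi$ are Lipschitz on $\overline\Omega$.

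**(ii)** In polar coordinates $(r,\omega)$ centred at some boundary point,
$$\Omega\cap\{r<R\}=K:=\{0<r<R,\ 0<\omega<\beta\},\qquad \beta\in(0,2\pi)\setminus\{\pi\},$$
and $\mathbf b(0)\neq0$. The side $\Sigma_0=\{\omega=0\}$ of $K$ lies in $\Gamma_c$. The side $\Sigma_1=\{\omega=\beta\}$ satisfies one of the following:

- (a) $\Sigma_1\subset\Gamma_c$;
- (b) $\beta<\beta_*$, and either $\Sigma_1\subset\Gamma_D$, or $\Sigma_1\subset\Gamma_N$ with $\alpha$ constant on $\Sigma_1$.

The radius $R$ may be arbitrarily small, and we take $R\le1$. An example is a rectangular cavity with an isothermal bottom, controlled on a short piece of one side wall next to the bottom.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $\|\cdot\|_1$ for the $H^1$ norm. Put
$$\mathbf V=\{\mathbf v\in\mathbf H^1_0(\Omega):\operatorname{div}\mathbf v=0\},\qquad\mathcal T=\{S\in H^1(\Omega):S|_{\Gamma_D}=0\},\qquad X=\mathbf V\times\mathcal T.$$
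Let $G$ be the space of $\mathbf g\in\mathbf H^{1/2}(\Gamma)$ with $\mathbf g\cdot\mathbf n=0$ on $\Gamma_N$ and zero flux through each component of $\Gamma$. Let $G_0$ consist of those $\mathbf g\in G$ that vanish near the vertex.

Fix a bounded solenoidal extension operator $E:G\to\mathbf H^1(\Omega)$, and represent a state by $\mathbf x=(\mathbf u-E\mathbf g,\,T-\psi)\in X$. The weak form of (2.1), (2.2) is $F(\mathbf x,\chi,\mathbf g)=0$ in $X^*$, where

$$\begin{aligned}\langle F,(\mathbf v,S)\rangle={}&\nu(\nabla\mathbf u,\nabla\mathbf v)+\lambda(\nabla T,\nabla S)+\lambda(\alpha T,S)_{\Gamma_N}\\&+((\mathbf u\cdot\nabla)\mathbf u+\mathbf bT-\mathbf f,\mathbf v)+(\mathbf u\cdot\nabla T-f,S)-(\chi_0+\chi,S)_{\Gamma_N}.\end{aligned}$$

Its solutions are called steady states. One exists for every $(\chi,\mathbf g)$ by [4, Theorem 2.2]. The map $F$ is a continuous quadratic polynomial. By the inf-sup condition, the mean-zero pressure is a continuous polynomial function of $(\mathbf u,T)$ with values in $L^2(\Omega)$.

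The first three terms of $F$ define an isomorphism $\mathcal A:X\to X^*$. The convective terms equal $-((\mathbf u\cdot\nabla)\mathbf v,\mathbf u)$ and $-(\mathbf u\cdot\nabla S,T)$, so they are continuous in $(\mathbf u,T)\in L^4$. Hence $F_{\mathbf x}-\mathcal A$ is compact.

Now let $F(\mathbf x_n,\chi_n,\mathbf g_n)=0$, $\chi_n\rightharpoonup\chi$ and $\mathbf g_n\to\mathbf g$. Hopf's lemma [16, Chapter IV] gives a solenoidal extension $\mathbf a$ of $\mathbf g$ with $|((\mathbf v\cdot\nabla)\mathbf a,\mathbf v)|\le\frac\nu4\|\nabla\mathbf v\|^2$ on $\mathbf V$. A cutoff gives a Lipschitz function $\psi_\varepsilon$ equal to $\psi$ on $\Gamma$ with $\|\psi_\varepsilon\|_{L^4}\le\varepsilon$. Testing with $\mathbf u_n-\mathbf a-E(\mathbf g_n-\mathbf g)$ and with $T_n-\psi_\varepsilon$, we get for large $n$
$$\|\mathbf u_n\|_1\le C(1+\|T_n\|_1),\qquad\|T_n\|_1\le C_\varepsilon+C\varepsilon\|\mathbf u_n\|_1.$$
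Thus $\mathbf x_n$ is bounded. By compact embedding and the equation, $\mathcal A\mathbf x_n$ has a convergent subsequence. We record these standard facts.

**Lemma 2.1.** *Under (i), $F_{\mathbf x}$ is Fredholm of index zero. If $F(\mathbf x_n,\chi_n,\mathbf g_n)=0$, $\chi_n\rightharpoonup\chi$ and $\mathbf g_n\to\mathbf g$, then a subsequence of $\mathbf x_n$ converges strongly to a steady state for $(\chi,\mathbf g)$.*

## 3. Statement of Control Problems

Let $Q\subset\Omega$ be nonempty and open. We use the three observations $\mathcal C:\mathbf H^1(\Omega)\to H$ of [4]: the velocity $\mathbf u|_Q$ in $H=\mathbf L^2(Q)$, the velocity in $H=\mathbf H^1(Q)$, and the vorticity $\operatorname{rot}\mathbf u|_Q$ in $H=L^2(Q)$. Given a target $d\in H$ and $\mu_0,\mu_1>0$, we seek $\mathbf z=(\mathbf x,\chi)\in X\times L^2(\Gamma_c)$ solving

$$J(\mathbf z;d)=\frac{\mu_0}2\|\mathcal C\mathbf u-d\|_H^2+\frac{\mu_1}2\|\chi\|_{\Gamma_c}^2\to\inf,\qquad F(\mathbf z,\mathbf g)=0.\tag{3.1}$$

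A solution means a global minimizer. One exists by Lemma 2.1 and weak lower semicontinuity.

A Lagrange multiplier is a nonzero pair $(\lambda_0,\mathbf y)\in[0,\infty)\times X$ such that $\lambda_0J_{\mathbf z}+F_{\mathbf z}^*\mathbf y=0$. It is *regular* if $\lambda_0>0$. An irregular multiplier is therefore a nonzero solution $\mathbf y=(\xi,\theta)$ of $F_{\mathbf z}^*\mathbf y=0$. After integration by parts this equation reads

$$-\nu\Delta\xi+\nabla\sigma=(\nabla\xi+\nabla\xi^{\mathsf T})\mathbf u+T\nabla\theta,\quad\operatorname{div}\xi=0,\quad\lambda\Delta\theta=\mathbf b\cdot\xi-\mathbf u\cdot\nabla\theta,\tag{3.2}$$

$$\xi=0\ \text{ on }\Gamma,\qquad\theta=0\ \text{ on }\Gamma_D\cup\Gamma_c,\qquad\partial_n\theta+\alpha\theta=0\ \text{ on }\Gamma_N.\tag{3.3}$$

We shall show that this overdetermined problem has only the trivial solution.

## 4. Unique Continuation from the Corner

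Let $\mathbf b_0\neq0$ be a constant vector. Throughout this section, real functions $\xi\in\mathbf H^1(K)$, $\sigma\in L^2(K)$, $\theta\in H^1(K)$ satisfy

$$-\Delta\xi+\nabla\sigma=\mathbf q,\qquad\operatorname{div}\xi=0,\qquad\Delta\theta-\mathbf b_0\cdot\xi=q_0,\tag{4.1}$$

$$|\mathbf q|\le M(|\xi|+|\nabla\xi|+|\theta|+|\nabla\theta|),\qquad|q_0|\le M(r|\xi|+|\theta|+|\nabla\theta|),\tag{4.2}$$

$$\xi=0\ \text{ on }\Sigma_0\cup\Sigma_1,\qquad\theta=\partial_n\theta=0\ \text{ on }\Sigma_0,\tag{4.3}$$

together with one of the conditions

- (a′) $\theta=\partial_n\theta=0$ on $\Sigma_1$;
- (b′) $\beta<\beta_*$, and either $\theta=0$ on $\Sigma_1$ or $\partial_n\theta=0$ on $\Sigma_1$.

Away from the vertex, $\xi,\theta$ are locally in $H^2$ and $\sigma$ is locally in $H^1$, up to the sides. We prove in three steps that $\xi$ and $\theta$ vanish near the vertex.

### 4.1. Absence of Homogeneous Solutions

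Write $\xi=\nabla^\perp\varphi=(-\partial_2\varphi,\partial_1\varphi)$, with $\varphi=\partial_n\varphi=0$ on both sides. Put $t=\log r$, $U=\varphi/r$ and $\Theta=\theta/r^2$. Then (4.1) gives

$$A(\partial_t)U=\partial_\omega(r^2q_r)-(\partial_t-1)(r^2q_\omega),\qquad D(\partial_t)\Theta-B(\partial_t)U=q_0.\tag{4.4}$$

Here $q_r,q_\omega$ are the polar components of $\mathbf q$, and
$$A(s)=(\partial_\omega^2+(s-1)^2)(\partial_\omega^2+(s+1)^2),\qquad D(s)=\partial_\omega^2+(s+2)^2,$$
$$B(s)=c_0e^{-i\omega}(s+1-i\partial_\omega)+\bar c_0e^{i\omega}(s+1+i\partial_\omega),$$
with a complex constant $c_0\ne0$ determined by $\mathbf b_0$.

Call a pair $(U,\Theta)\in H_0^2(0,\beta)\times H^2(0,\beta)$ *admissible* if $\Theta(0)=\Theta'(0)=0$ and $\Theta$ satisfies at $\beta$ the conditions imposed by (a′) or (b′). Suppose that for some $s\in\mathbb C$ an admissible pair solves

$$A(s)U=0,\qquad D(s)\Theta=B(s)U,\tag{4.5}$$

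and that $U\neq0$. We derive a contradiction.

First we locate $s$. If $s=0$, integration by parts gives $U''+U=0$, whence $U=0$. If $s\notin\{0,\pm1\}$, then $U$ is a combination of cosines and sines of $(s\pm1)(\omega-\beta/2)$. The boundary determinants for its even and odd parts are
$$\sin s\beta+s\sin\beta\qquad\text{and}\qquad\sin s\beta-s\sin\beta.$$
Exactly one of them vanishes, so $U(\beta-\omega)=\pm U(\omega)$. Since $|\sin n\beta|<n|\sin\beta|$ for integers $n\ge2$, we have $s\ne-2,-3$.

In case (b′), $s$ is not real. Indeed, real $s\notin\{0,\pm1\}$ are excluded by the definition of $\beta_*$ and the monotonicity of $\sin x/x$ on $(0,\pi)$. For $s=\pm1$ we have $\|U''\|=2\|U'\|$. But $U'$ vanishes at both ends and has mean zero, so Wirtinger's inequality gives $\|U''\|\ge(2\pi/\beta)\|U'\|$. This is impossible for $\beta<\pi$.

Put $\kappa=s+2\neq0$ and $\widehat U(k)=\int_0^\beta Ue^{ik\omega}d\omega$. Integrating the second equation in (4.5) against $e^{\pm i\kappa\omega}$ gives

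$$\begin{aligned}2\kappa\bar c_0\,e^{-i\kappa\beta}\,\widehat U(s+3)&=\Theta'(\beta)-i\kappa\Theta(\beta),\\2\kappa c_0\,e^{i\kappa\beta}\,\widehat U(-s-3)&=\Theta'(\beta)+i\kappa\Theta(\beta).\end{aligned}$$

In case (a′) the right sides vanish. In case (b′) they have equal moduli, and parity gives $\widehat U(-k)=\pm e^{-ik\beta}\widehat U(k)$. Hence $e^{\beta\operatorname{Im}s}|\widehat U(s+3)|=|\widehat U(s+3)|$, with $\operatorname{Im}s\ne0$. In both cases

$$\widehat U(s+3)=\widehat U(-s-3)=0.\tag{4.6}$$

Now integrate $A(s)U=0$ against $e^{ik\omega}$. With the affine functions $p_j(k)=U'''(j\beta)-ikU''(j\beta)$, $j=0,1$, we obtain
$$P(k):=(k^2-(s-1)^2)(k^2-(s+1)^2)\widehat U(k)=p_0(k)-e^{ik\beta}p_1(k).$$
By (4.6) and $s\neq-3$, the entire function $P$ is divisible by
$$(k^2-(s-1)^2)(k^2-(s+1)^2)(k^2-(s+3)^2)=\prod_{j=-1}^{1}\big((k-2j)^2-(s+1)^2\big).$$
Consequently $k^2-(s+1)^2$ divides each of $P(k)$ and $P(k\pm2)$. It therefore divides
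$$P(k+2)-2P(k)+P(k-2)=e^{ik\beta}\big[4\sin^2\!\beta\;p_1(k)-4i\sin2\beta\;p_1'\big].$$
The bracket is affine in $k$, so it vanishes identically. Since $\sin\beta\ne0$, we get $p_1'=0$ and then $p_1=0$. All four Cauchy data of $U$ at $\beta$ thus vanish, which contradicts $U\ne0$.

Finally, $U=0$ implies $\Theta=0$, because $\Theta(0)=\Theta'(0)=0$. This proves the first lemma.

**Lemma 4.1.** *For every $s\in\mathbb C$, the only admissible solution of (4.5) is zero.*

### 4.2. Decay at the Vertex

On $(0,\beta)$ put $\|U\|_{j,s}=\sum_{l\le j}(1+|s|)^{j-l}\|U^{(l)}\|$. Let $\|\cdot\|_{-2,s}$ be the norm dual to $\|\cdot\|_{2,s}$ on $H^2_0$. We claim that for admissible pairs and $a=\operatorname{Re}s$,

$$\|U\|_{2,s}+\|\Theta\|_{1,s}\le C(a)\big(\|A(s)U\|_{-2,s}+\|D(s)\Theta-B(s)U\|\big).\tag{4.7}$$

Here $C(a)\ge1$ is locally bounded on $\mathbb R$, and $C(n\pi/\beta)\le Cn^{n_0}$ for some $n_0\ge1$ and all large integers $n$.

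Expand $\Theta$ in eigenfunctions of $-\partial_\omega^2$, using a Dirichlet or Neumann condition that it satisfies at $\beta$. At $0$ we may use either condition. Thus we may take the frequencies $k_j$ in $\frac\pi\beta\mathbb Z$ or in $\frac\pi\beta(\mathbb Z+\frac12)$. For one of these choices, $|\kappa\pm k_j|\ge\pi/(4\beta)$ for all $j$. Then $|\kappa^2-k_j^2|\ge c(1+|\kappa|+|k_j|)$, and so
$$\|\Theta\|_{1,s}\le C\|D(s)\Theta\|\quad\text{uniformly in }s.$$
Since $\|B(s)U\|\le C\|U\|_{1,s}$, it remains to estimate $U$. We have

$$\langle A(s)U,\bar U\rangle=\|U''\|^2-2(s^2+1)\|U'\|^2+(s^2-1)^2\|U\|^2.\tag{4.8}$$

For $|\operatorname{Im}s|\ge C_1(1+|a|)$, with $C_1$ a large constant, the real part is at least $c\|U\|_{2,s}^2$. Hence (4.7) holds there with a uniform constant.

On compact sets of $s$, (4.7) follows from Lemma 4.1. Otherwise there is a sequence with left side $1$ and residuals tending to zero. Along a subsequence, $s$ converges, $\Theta$ converges in $C^1$, and $U''''$ converges in $H^{-2}$. The limit is a nonzero admissible solution of (4.5).

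It remains to treat $a=n\pi/\beta$ and $0\le\operatorname{Im}s\le C_1(1+a)$. The case $\operatorname{Im}s<0$ follows by conjugating the estimate for $A(s)$. To invert $A(s)$ on $L^2$ with clamped conditions, first convolve with the fundamental solution
$$\frac1{8is}\left(\frac{e^{i(s-1)|\omega|}}{s-1}-\frac{e^{i(s+1)|\omega|}}{s+1}\right).$$
Then correct the boundary values by the bounded functions $e^{ik\omega}\pm e^{ik(\beta-\omega)}$, $k\in\{s-1,s+1\}$. The even and odd $2\times2$ systems have entries $O(n)$ and determinants of modulus $4|\delta_\pm|$, where
$$\delta_\pm=\tfrac i2(1-l^2)\pm sl\sin\beta,\qquad l=e^{is\beta}\in[-1,1].$$
The real part gives $a|l\sin\beta|\le|\delta_\pm|$. Since $|s|\le Ca$, it follows that $1-l^2\le C|\delta_\pm|$ as well. Thus $|\delta_\pm|\ge c>0$.

By Cramer's rule, $A(s)^{-1}:L^2\to H_0^2$ has norm at most polynomial in $n$. By transposition the same holds from $H^{-2}$ to $L^2$. By (4.8) it then holds from $H^{-2}$ to $H_0^2$. This proves the claim.

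We return to the solution of (4.4). Put
$$N=\sum_{|j|\le2}|\partial^jU|+\sum_{|j|\le1}|\partial^j\Theta|,$$
where derivatives and $L^2$ norms now refer to $(t,\omega)$. By (4.2), $r^2|\mathbf q|+|q_0|\le Ce^tN$. Poincaré's inequality in $\omega$ gives $e^{2t}N\in L^2$.

Suppose that $e^{-at}N\in L^2$. Let $\eta(t)\ge0$ be smooth, bounded together with its derivatives, and supported in $t<\log R$. Apply (4.7) to the Fourier transform in $t$ of $e^{-at}\eta\,(U,\Theta)$, which is admissible at almost every frequency. Plancherel's theorem and (4.4) give

$$\|e^{-at}\eta N\|\le C_2\,C(a)\Big\|e^{-at}\Big(e^t\eta+\sum_{j=1}^4|\eta^{(j)}|\Big)N\Big\|,\tag{4.9}$$

with $C_2$ independent of $a$ and $\eta$. Here the commutator terms containing third derivatives of $U$ are first written in divergence form.

Fix a cutoff $0\le\eta_0\le1$ equal to $1$ for $t\le-1$ and to $0$ for $t\ge0$. Suppose that $a_*=\sup\{a:e^{-at}N\in L^2\}$ is finite. In (4.9) take
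$$a=a_*-\delta/2,\qquad\eta=\eta_0(t-t_0)(\varepsilon+e^{\delta t})^{-1},\qquad0<\delta<1.$$
For $t<t_0-1$ we have $|\eta^{(j)}|\le C\delta\eta$. If $\delta$ and $e^{t_0}$ are small, this part of the right side is absorbed, uniformly in $\varepsilon$. The remaining part is bounded uniformly in $\varepsilon$. Letting $\varepsilon\to0$ gives $e^{-(a_*+\delta/2)t}N\in L^2$, a contradiction. Hence $a_*=\infty$.

Now take $a=n\pi/\beta$ and $\eta=\eta_0(t-t_n)$, where $e^{t_n}=cn^{-n_0}$ and $c$ is small enough to absorb the term $e^t\eta$. Comparing the weight on $t<t_n-2$ with the weight on $t_n-1<t<t_n$, we obtain
$$\|N\|_{L^2(t<t_n-2)}\le Cn^{n_0}e^{-n\pi/\beta}.$$
Therefore $\|N\|_{L^2(r<\rho)}\le C\exp(-c\rho^{-1/n_0})$.

Apply the local $H^2$ estimates for the Stokes and Laplace equations, rescaled to the sectors $\rho<r<2\rho$. They give decay of the same form for $\nabla^2\xi$, $\nabla^2\theta$ and $\nabla\sigma$. By Poincaré's inequality, the means of $\sigma$ over dyadic sectors converge at this rate. We subtract their limit from $\sigma$. With $\gamma=1/(2n_0)$ we have obtained the following.

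**Lemma 4.2.** *There is $\gamma\in(0,1)$ such that, near the vertex,*

$$e^{\tau r^{-\gamma}}\Big(\sum_{j\le2}(|\nabla^j\xi|+|\nabla^j\theta|)+|\sigma|+|\nabla\sigma|\Big)\in L^2\quad\text{for every }\tau>0.\tag{4.10}$$

### 4.3. A Carleman Estimate in the Sector

On the strip $\Pi=\mathbb R\times(0,\beta)$ put
$$m=\tau e^{-\gamma t},\qquad h(\omega)=\frac{\cos(\gamma(2\omega-\beta)/4)}{\cos(\gamma\beta/4)},\qquad\Phi=mh,\qquad\|Y\|_\Phi=\|e^\Phi Y\|_{L^2(\Pi)}.$$
Then $h(0)=h(\beta)=1$, $h'(0)>0>h'(\beta)$, and $h\ge1+c\min(\omega,\beta-\omega)$. Also $\Phi_{tt}+\Phi_{\omega\omega}=\frac34\gamma^2\Phi$.

Consider any real triple $(\xi,\sigma,\theta)$ on the infinite sector that vanishes for $r\ge1$ and satisfies (4.10) on the whole sector. Assume that $\operatorname{div}\xi=0$, that $\xi=0$ on both sides, and that $\theta$ satisfies a homogeneous Dirichlet or Neumann condition on each side. We show that for all large $\tau$,

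$$\big\||\xi|+r|\nabla\xi|+|\theta|+r|\nabla\theta|\big\|_\Phi\le C\big\|r^2(|\Delta\xi-\nabla\sigma|+|\Delta\theta|)\big\|_\Phi.\tag{4.11}$$

Here $\nabla,\Delta$ are Cartesian, and constants do not depend on $\tau$. Condition (4.10) justifies all integrations by parts below.

Let $\zeta=t+i\omega$, $\bar\partial=\frac12(\partial_t+i\partial_\omega)$ and $\partial=\frac12(\partial_t-i\partial_\omega)$. For a complex function $Y$ put $v=e^\Phi Y$. Then
$$2e^\Phi\bar\partial Y=P_1v+iP_2v,\qquad P_1=\partial_t-i\Phi_\omega,\quad P_2=\partial_\omega+i\Phi_t.$$
Let $I_\omega(Y)=\operatorname{Im}\int v_t\bar v\,dt$ at level $\omega$. This form is continuous on $H^{1/2}(\mathbb R)$. Since $[P_1,P_2]=i(\Phi_{tt}+\Phi_{\omega\omega})$,
$$4\|\bar\partial Y\|_\Phi^2=\|P_1v\|^2+\|P_2v\|^2+\tfrac34\gamma^2\!\int_\Pi\Phi|v|^2+\Big[I_\omega(Y)-\int\Phi_\omega|v|^2dt\Big]_{\omega=0}^{\omega=\beta}.$$
The terms containing $\Phi_\omega$ contribute nonnegatively. Hence

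$$\|P_1v\|^2+\|P_2v\|^2+c\|m^{1/2}Y\|_\Phi^2\le4\|\bar\partial Y\|_\Phi^2+I_0(Y)-I_\beta(Y).\tag{4.12}$$

*The temperature.* On each side $\partial\theta$ is real or purely imaginary, so $I_0(\partial\theta)=I_\beta(\partial\theta)=0$. Thus (4.12) gives $\|r\nabla\theta\|_\Phi\le C\|r^2\Delta\theta\|_\Phi$. Integrating $\partial_t(e^{2\Phi}\theta^2)$ gives $\gamma\tau\|\theta\|_\Phi\le\|\theta_t\|_\Phi$.

*The velocity.* From now on put
$$w=\xi_1-i\xi_2,\qquad Y=e^\zeta(\sigma-i\operatorname{rot}\xi).$$
Since $\operatorname{div}\xi=0$, direct computation gives

$$2|\bar\partial Y|=r^2|\Delta\xi-\nabla\sigma|,\qquad4\bar\partial w=e^{-2i\omega}Y-\bar Y.\tag{4.13}$$

Apply (4.12) to $w$ and to $\tau^{1/2}e^{-\gamma\zeta/2}w$, which vanish on both sides. Using $|\Phi_t|+|\Phi_\omega|\le Cm$, we get

$$\|mw\|_\Phi+\|w_t\|_\Phi+\|w_\omega\|_\Phi\le C\|m^{1/2}Y\|_\Phi.\tag{4.14}$$

*The boundary terms for $Y$.* The function $Y$ satisfies no boundary condition, so $I_0(Y)$ must be estimated. The function $W=(e^{-2i\omega}-1)Y-4w$ vanishes at $\omega=0$, and by (4.13)

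$$\bar Y=\bar\partial W-(e^{-2i\omega}-1)\bar\partial Y.\tag{4.15}$$

Let $\hat v$ be the unitary Fourier transform of $v(\cdot,0)$. For $L>0$ put
$$\Lambda=\int_0^Lk|\hat v|^2dk,\qquad\Psi_0(\zeta)=\frac1{\sqrt{2\pi}}\int_0^Lk\hat v(k)e^{ik\zeta}dk,\qquad\Psi=\exp(\tau e^{-\gamma\zeta})\Psi_0.$$
The function $\Psi$ is holomorphic. Plancherel's theorem gives
$$\int_{\omega=0}\bar Y\Psi\,dt=\Lambda,\qquad\|\Psi_0\|^2_{L^2(\Pi)}+\|\omega\Psi_0'\|^2_{L^2(\Pi)}\le\Lambda.$$
For $\omega\le\beta/2$ the exponential factor in $\Psi$ has modulus at most $e^m\le e^{\Phi-cm\omega}$. Since $m\omega e^{-cm\omega}$ is bounded,

$$|\Psi|+\omega|\Psi'|\le Ce^\Phi(|\Psi_0|+\omega|\Psi_0'|)\qquad(\omega\le\beta/2).\tag{4.16}$$

Let $\eta(\omega)$ be a cutoff equal to $1$ for $\omega\le\beta/4$ and to $0$ for $\omega\ge\beta/2$. Integrate $\partial(\eta\bar Y\Psi)$ over $\Pi$. In the term $\eta\bar Y\Psi'$ substitute (4.15) and integrate by parts. This yields
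$$\frac i2\Lambda=\int_\Pi\Big[\eta\Psi\,\overline{\bar\partial Y}-\eta\Psi'(e^{-2i\omega}-1)\bar\partial Y+(\partial\eta)\Psi\bar Y-(\bar\partial\eta)\Psi'W\Big].$$
We have $|e^{-2i\omega}-1|\le2\omega$, and $\omega\ge\beta/4$ on the support of $\eta'$. Thus (4.16) gives
$$\Lambda\le C\Lambda^{1/2}\big(\|\bar\partial Y\|_\Phi+\|Y\|_\Phi+\|w\|_\Phi\big).$$
Moreover $\|w\|_\Phi\le C\|Y\|_\Phi$, by (4.12) for $w$. Letting $L\to\infty$, we find
$$I_0(Y)=\int_{\mathbb R} k|\hat v|^2dk\le C\big(\|\bar\partial Y\|_\Phi^2+\|Y\|_\Phi^2\big).$$

The same bound holds for $-I_\beta(Y)$. To see this, apply the argument to $e^{i\beta}\bar Y(t,\beta-\omega)$ and $e^{-i\beta}\bar w(t,\beta-\omega)$, which again satisfy the second equation in (4.13).

Insert both bounds in (4.12). Since $m\ge\tau$ on the support of $Y$, for large $\tau$ we get $\|m^{1/2}Y\|_\Phi\le C\|\bar\partial Y\|_\Phi$. With (4.13) and (4.14), this proves (4.11).

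We now apply the estimate to the solution of (4.1)–(4.3). Let $\eta(r)$ equal $1$ for $r\le\rho$ and $0$ for $r\ge2\rho$. By Lemma 4.2, (4.11) applies to $(\nabla^\perp(\eta\varphi),\eta\sigma,\eta\theta)$. By (4.1) and (4.2), the contribution of $r<\rho$ to the right side is at most $C\rho$ times the left side. Fix $\rho$ small enough to absorb it. The remainder is $O(\exp(\tau\rho^{-\gamma}\max h))$. Letting $\tau\to\infty$ shows that $\xi=0$ and $\theta=0$ wherever $r^{-\gamma}>\rho^{-\gamma}\max h$. This establishes the central result of the paper.

**Theorem 4.3.** *Let $\beta\in(0,2\pi)\setminus\{\pi\}$ and $\mathbf b_0\ne0$. If $(\xi,\sigma,\theta)\in\mathbf H^1(K)\times L^2(K)\times H^1(K)$ satisfies (4.1)–(4.3) and either (a′) or (b′), then $\xi$ and $\theta$ vanish near the vertex.*

*Remark 4.4.* We also need the standard interior continuation property (cf. [5]), which follows from the same computation. For triples compactly supported in the punctured unit disc, (4.11) holds with $\gamma=2$ and $h=1$. Indeed, $\omega$ is then periodic, there are no boundary terms, and $e^{-\gamma\zeta/2}$ is single-valued. Suppose that in a connected open set $\operatorname{div}\xi=0$ and
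$$|\Delta\xi-\nabla\sigma|+|\Delta\theta|\le M(|\xi|+|\nabla\xi|+|\theta|+|\nabla\theta|),$$
with $M$ locally bounded. If $(\xi,\theta)$ vanishes near a point, normalize $\sigma$ to vanish there. The cutoff argument then shows that $(\xi,\theta)$ vanishes in a disc about that point, of locally uniform radius. Hence it vanishes everywhere.

## 5. Regularity of Lagrange Multipliers and Properties of Steady States

Assume (i), (ii), and let $(\mathbf u,T)$ be any steady state with $\mathbf g\in G_0$. We first check that the coefficients of (3.2) are bounded near the vertex and locally in $\Omega$.

The convective terms of (2.1) lie in $L^{3/2}(\Omega)$. By the Sobolev and trace inequalities,
$$|(\nabla(T-\psi),\nabla S)|\le C\|S\|_{W^{1,4/3}}\qquad(S\in\mathcal T).$$
As $4/3<2$, Stampacchia's truncation argument [17] gives $T\in L^\infty(\Omega)$. For $\mathbf u$ we use the local $W^{2,3/2}$ estimate for the Stokes system, in the interior and at a flat no-slip wall [18, Chapter IV]. It gives local boundedness in $\Omega$. After rescaling it also gives, for small $\rho$,
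$$\|\mathbf u\|_{L^\infty(K\cap\{\rho<r<2\rho\})}\le C\big(\|\nabla\mathbf u\|+\rho^{2/3}\|\mathbf f-\mathbf bT-(\mathbf u\cdot\nabla)\mathbf u\|_{L^{3/2}}\big)\le C.$$

Let $\mathcal K\subset\Omega$ be compact, possibly empty, with $\Omega\setminus\mathcal K$ connected. Let $(\xi,\theta)\in X$ satisfy (3.3), and (3.2) outside $\mathcal K$. On a small sector, Theorem 4.3 applies with $\mathbf b_0=\mathbf b(0)/\lambda$ and pressure $\sigma/\nu$. In the Robin case of (b) we first replace $\theta$ by $e^{\alpha\mathbf n\cdot x}\theta$, with the constants $\alpha,\mathbf n$ of $\Sigma_1$. This produces a Neumann condition and preserves (4.2), (4.3). Remark 4.4 then propagates the vanishing.

**Lemma 5.1.** *Under these assumptions, $\xi=0$ and $\theta=0$ in $\Omega\setminus\mathcal K$.*

The range of $F_{\mathbf z}$ is closed, since it contains the range of a Fredholm operator. Its annihilator is zero by Lemma 5.1 with $\mathcal K=\emptyset$. The implicit function theorem and the Lagrange multiplier rule now give the following.

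**Theorem 5.2.** *Let (i), (ii) hold and $\mathbf g\in G_0$. Then $F_{\mathbf z}$ is surjective at every steady state, and $\{\mathbf z:F(\mathbf z,\mathbf g)=0\}$ is a real-analytic Hilbert manifold. At any local minimizer on it of a $C^1$ functional, every Lagrange multiplier is regular, and there is exactly one of the form $(1,\mathbf y)$.*

Next we determine which local changes of the flow the heat flux can produce. Let $O$ be a simply connected Lipschitz domain with $\overline O\subset\Omega$. Let a functional $\ell$ on $H^1(O)^3$ vanish on $\mathbf x'|_O$ for all $\mathbf z'=(\mathbf x',\chi')\in\ker F_{\mathbf z}$. By surjectivity there is $\mathbf y\in X$ with
$$\ell(\mathbf x'|_O)=\langle F_{\mathbf z}\mathbf z',\mathbf y\rangle\quad\text{for all }\mathbf z'.$$
By Lemma 5.1 with $\mathcal K=\overline O$, $\mathbf y$ is supported in $\overline O$.

Take any solution of the linearization of (2.1) near $\overline O$. Cutting off its stream function and temperature gives $\tilde{\mathbf x}\in X$ that agrees with it near $\overline O$. Then $\ell(\tilde{\mathbf x}|_O)=\langle F_{\mathbf x}\tilde{\mathbf x},\mathbf y\rangle=0$. The Hahn–Banach theorem, as in the classical Lax–Malgrange argument, yields a Runge property.

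**Theorem 5.3.** *Let (i), (ii) hold, fix a steady state with $\mathbf g\in G_0$, and let $O$ be as above. Every $H^1$ solution $(\mathbf u',T')$ of the linearization of (2.1) in a neighbourhood of $\overline O$ is a limit in $H^1(O)^3$ of restrictions $\mathbf x'|_O$ with $(\mathbf x',\chi')\in\ker F_{\mathbf z}$.*

By Theorem 5.2, each element of $\ker F_{\mathbf z}$ is tangent to a curve of steady states of the nonlinear problem, along which the flux on $\Gamma_c$ is the only datum that changes.

Call a subset of a separable Hilbert space $P$ *negligible* if it is null for every nondegenerate Gaussian measure. A closed negligible set is nowhere dense.

Let $\mathcal G:Z\times P\to Z_1$ be a smooth map of separable Hilbert spaces. Suppose that at each zero $(z,a)$ the full derivative is onto and $\mathcal G_z$ is Fredholm of index zero. Fix a nondegenerate Gaussian measure on $P$. Let $(e_j)$ be an eigenbasis of its covariance, and put $P_n=\operatorname{span}(e_1,\dots,e_n)$. Each zero lies, for some $n$, in the open set where $\mathcal G'|_{Z\times P_n}$ is onto. In that set, the zeros over a fixed translate of $P_n$ form an $n$-dimensional manifold. Those with singular $\mathcal G_z$ are the critical points of its projection to the translate. Their parameters are Lebesgue null in the translate by Sard's theorem. The parameter sets involved are Souslin, hence measurable, so Fubini's theorem gives the following version of the Sard–Smale theorem.

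**Lemma 5.4.** *For all $a\in P$ outside a negligible set, $\mathcal G_z$ is invertible at every zero of $\mathcal G(\cdot,a)$.*

By Theorem 5.2 this applies to $F$ with parameter $\chi$. By Lemma 2.1, the set of fluxes admitting a state with singular $F_{\mathbf x}$ is closed, and the states for a given flux form a compact set. The implicit function theorem gives local branches, and Lemma 2.1 excludes other states for nearby data.

**Theorem 5.5.** *Let (i), (ii) hold and $\mathbf g\in G_0$. For all $\chi$ outside a closed negligible subset of $L^2(\Gamma_c)$, problem (2.1), (2.2) has finitely many steady states, and $F_{\mathbf x}$ is invertible at each. For data near such a pair $(\chi,\mathbf g)$, their number is constant and they depend analytically on $(\chi,\mathbf g)$.*

*Remark 5.6.* Condition (ii) cannot simply be omitted from Theorems 5.2 and 5.3. Let $\Omega$ be the unit disc, with any partition of $\Gamma$. Let $\nu=\lambda=1$, and let $\mathbf f,\mathbf g,\psi,\chi_0,\alpha$ vanish.

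First take $\mathbf b\neq0$ constant and $f=0$, and linearize at the zero state. The temperature response is harmonic, so the stream function is triharmonic and clamped. Its angular mean is therefore a multiple of $(1-r^2)^2$. Hence rigid rotation, which is a local solution, cannot be approximated on a concentric disc.

Next take $\mathbf b(x)=x$ and $L=\partial_r^2+r^{-1}\partial_r-r^{-2}$. Choose a smooth $\vartheta>0$ on $(0,1)$ that equals $r$ near $0$, and near $1$ solves $L^3\vartheta=0$ with a zero of order exactly four at $1$. Define $T(r)$ by $T'=-rL^3\vartheta/\vartheta$ and $T(1)=0$, and put $f=-\Delta T$. Then $T$, $\mathbf u=0$, $\chi=0$ solve (3.1) for $d=0$. The pair
$$\theta=\vartheta\cos\omega,\qquad\xi=-\nabla^\perp\big((L\vartheta)\sin\omega\big)$$
satisfies (3.2), (3.3), as one checks by taking the curl of the first equation. It is an irregular multiplier for every choice of $\Gamma_c$.

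## 6. Control Problems for Velocity and Vorticity Tracking

We turn to problem (3.1). Assume (i), (ii), and

**(iii)** either $Q=\Omega$, or $\mathbf f,f,\mathbf b$ are real-analytic in $\Omega$.

Uniform gravity without volume sources satisfies (iii) for every $Q$.

Solutions of analytic elliptic systems are analytic in the interior [19]. In the second case of (iii), this applies to the local stream function and temperature of a steady state, and of a solution of the linearized equations. Moreover, $\|\nabla\mathbf v\|=\|\operatorname{rot}\mathbf v\|$ on $\mathbf V$. In both cases of (iii), therefore,

$$\mathcal C\mathbf v=0\quad\Longrightarrow\quad\mathbf v=0\ \text{ in }\Omega,\tag{6.1}$$

whenever $\mathbf v\in\mathbf V$ is a difference of two steady velocities or the velocity of an element of $\ker F_{\mathbf z}$.

Fix $\mathbf g=\mathbf g_0\in G_0$. We first prove uniqueness for almost every target. The function
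$$j(d)=\inf_{F(\mathbf z,\mathbf g_0)=0}\big[J(\mathbf z;0)-\mu_0(\mathcal C\mathbf u,d)_H\big]$$
differs from the optimal cost by $\frac{\mu_0}2\|d\|_H^2$. It is finite, concave and upper semicontinuous. Each minimizer gives a supergradient $-\mu_0\mathcal C\mathbf u$ of $j$ at $d$.

Fix a nondegenerate Gaussian measure on $H$ with eigenbasis $(e_i)$. A concave function on a line is differentiable outside a countable set. By Fubini's theorem, at almost every $d$ the function $j$ is differentiable in every direction $e_i$. For such $d$ all minimizers have the same $\mathcal C\mathbf u$, and hence the same $\mathbf u$ by (6.1). For fixed $\mathbf u$ the constraint is affine in $(T,\chi)$, so strict convexity determines $\chi$. The coercive temperature equation then determines $T$. Thus the solution of (3.1) is unique outside a negligible set of targets.

Next we prove nondegeneracy. With $\mathcal L=J+\langle F,\mathbf y\rangle$, write the optimality system as
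$$\mathcal G(\mathbf z,\mathbf y;\mathbf g,d):=(J_{\mathbf z}+F_{\mathbf z}^*\mathbf y,\ F)=0.$$
By Theorem 5.2, every minimizer for $\mathbf g_0$ satisfies it. The derivative of $\mathcal G$ in $(\mathbf z,\mathbf y)$ is the symmetric operator
$$\mathcal M(\mathbf z',\mathbf y')=(\mathcal L_{\mathbf z\mathbf z}\mathbf z'+F_{\mathbf z}^*\mathbf y',\ F_{\mathbf z}\mathbf z'),$$
where, for $\mathbf z'=(\mathbf u',T',\chi')$,

$$\mathcal L_{\mathbf z\mathbf z}(\mathbf z',\mathbf z')=\mu_0\|\mathcal C\mathbf u'\|_H^2+\mu_1\|\chi'\|^2_{\Gamma_c}+2((\mathbf u'\cdot\nabla)\mathbf u',\xi)+2(\mathbf u'\cdot\nabla T',\theta).\tag{6.2}$$

The last two terms define a compact operator, as one sees by moving the derivatives onto $\xi$ and $\theta$. Modulo compact operators, $\mathcal M$ is thus the triangular isomorphism
$$(\mathbf x',\chi',\mathbf y')\mapsto(\mu_0\mathcal C^*\mathcal C\mathbf u'+\mathcal A\mathbf y',\ \mu_1\chi',\ \mathcal A\mathbf x').$$
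Hence $\mathcal M$ is Fredholm of index zero.

At a zero of $\mathcal G$, let $(\mathbf z',\mathbf y')$ annihilate the ranges of both $\mathcal M$ and $\mathcal G_d$. Then $\mathcal M(\mathbf z',\mathbf y')=0$ and $\mathcal C\mathbf u'=0$. By (6.1), $\mathbf u'=0$. Test the first component of $\mathcal M(\mathbf z',\mathbf y')=0$ with $\mathbf z'$. By (6.2) and $F_{\mathbf z}\mathbf z'=0$ we get $\chi'=0$. The linearized temperature equation gives $T'=0$. Finally $F_{\mathbf z}^*\mathbf y'=0$, so $\mathbf y'=0$ by Theorem 5.2. Lemma 5.4 therefore applies with parameter $d$.

Let $\mathcal D\subset G\times H$ be the set of data for which (3.1) has exactly one solution $\mathbf z$, and $\mathbf z$ has a multiplier $(1,\mathbf y)$ with invertible $\mathcal M$. We have shown that $(\mathbf g_0,d)\in\mathcal D$ outside a negligible set of $d$. It remains to show that $\mathcal D$ is open and that the solution is analytic on it.

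Let $(\mathbf g,d)\in\mathcal D$. The implicit function theorem gives an analytic, locally unique branch of zeros of $\mathcal G$ through $(\mathbf z,\mathbf y)$. Let $(\mathbf g_n,d_n)\to(\mathbf g,d)$, and let $\mathbf z_n$ be any corresponding minimizers. Comparison with the branch gives
$$\limsup J(\mathbf z_n;d_n)\le J(\mathbf z;d).$$
Hence $\chi_n$ is bounded. By Lemma 2.1 and lower semicontinuity, every weak cluster point of $\mathbf z_n$ is optimal, and so equals $\mathbf z$. The states converge strongly by Lemma 2.1, and the controls converge strongly by the last inequality.

Invertibility of $\mathcal M$ implies that $F_{\mathbf z}$ is onto at $\mathbf z$. Thus $F_{\mathbf z}^*$ is uniformly bounded below at $\mathbf z_n$ for large $n$. Multipliers $(1,\mathbf y_n)$ therefore exist, and $\mathbf y_n\to\mathbf y$. Consequently $(\mathbf z_n,\mathbf y_n)$ lies on the branch for large $n$. This completes the proof of the following theorem.

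**Theorem 6.1.** *Let (i)–(iii) hold, let $\mathbf g_0\in G_0$, and let $\mu_0,\mu_1>0$ be arbitrary. For each of the three observations there is a closed negligible set $\mathcal E\subset H$ with the following property. If $d_0\notin\mathcal E$, then for all $(\mathbf g,d)$ in a neighbourhood of $(\mathbf g_0,d_0)$ in $G\times H$, problem (3.1) has exactly one solution, and it depends real-analytically on $(\mathbf g,d)$. In particular, there is $C$ such that any two data pairs near $(\mathbf g_0,d_0)$ satisfy*

$$\begin{aligned}&\|\chi_1-\chi_2\|_{\Gamma_c}+\|\mathbf u_1-\mathbf u_2\|_1+\|T_1-T_2\|_1+\|p_1-p_2\|\\&\qquad\le C\big(\|d_1-d_2\|_H+\|\mathbf g_1-\mathbf g_2\|_{\mathbf H^{1/2}(\Gamma)}\big).\end{aligned}\tag{6.3}$$

*Remark 6.2.* When several steady states coexist, strong regularization need not remove the exceptional set. Suppose that $\chi=0$ admits finitely many steady states, and at least two. Let $d_1,d_2$ be the observations of two of them. If the segment $[d_1,d_2]$ missed $\mathcal E$, its minimizers would form a continuous path between these states. Along this path $\mu_1\|\chi\|_{\Gamma_c}^2\le\mu_0\|d_1-d_2\|_H^2$. For large $\mu_1/\mu_0$, Lemma 2.1 confines the path to disjoint small balls about the uncontrolled states, which is impossible. Hence $\mathcal E\ne\emptyset$ for all large $\mu_1/\mu_0$.

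## 7. Conclusion

We have shown that in a planar container satisfying (i), (ii), with the wall at rest near the vertex, thermal Cauchy data at the corner determine the adjoint state. For unconstrained heat flux controls, this geometric condition replaces smallness of the data in the proof that multipliers are regular. Under (iii) it also replaces both sufficient conditions of [4] for uniqueness and stability, apart from a closed negligible set of targets. In particular, a target perturbed by nondegenerate Gaussian noise gives a unique, locally stable optimal control with probability one. Estimate (6.3) is Lipschitz in the boundary velocity, whereas the estimates of [4] have exponent $1/2$.

The constant in (6.3) is local and not explicit. Unlike [4], we have not treated control constraints or three-dimensional domains. The direct analogue of Theorem 4.3 is false at a vertical edge, where a horizontal Moffatt flow with $\theta=0$ satisfies all the local conditions.
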